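\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tv}[1]{\lVert#1\rVert_{\mathrm{TV}}}
\newcommand{\Con}{\tilde{\Theta}}
\newcommand{\Proj}{\tilde{\Pi}_n}
\newcommand{\Gau}{\mathcal{N}_n}
\newcommand{\Tmap}{\mathrm{T}}

\title{\bf A Short Proof of the Bernstein--von Mises Theorem for Projected Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parameter constraint can be imposed on a Bayesian analysis after the model is fitted, by moving each posterior draw to the nearest admissible value. Astfalck, Sen, Patra, Cripps and Dunson proved that the resulting projected posterior satisfies the Bernstein--von Mises theorem in total variation whenever the unconstrained posterior does and the true parameter is interior to the constraint set. We prove their theorem in full with one chain of inequalities and one identity. The proof has no auxiliary lemmas, and all it asks of the projection is that admissible values stay where they are. It gives a sharp finite-sample bound and a converse, and it applies unchanged to randomized projections, data-dependent norms and truncated posteriors.
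\end{abstract}

\section{Introduction} \label{sec:intro}

The normal approximation to a posterior distribution goes back to Laplace. In its modern form, the Bernstein--von Mises (BvM) theorem, it is the usual reason for reading a credible set as a confidence set \citep[Chapter~10]{vdv1998}. Any procedure that alters a posterior therefore raises the question of whether the approximation survives. This note concerns alterations that force the parameter into a constraint set.

Two such alterations are in common use. Truncation discards the posterior mass that violates the constraint and rescales the rest. Projection keeps that mass and carries it to the nearest admissible point. \citet{dunson2003} transform posterior draws in this spirit for ordered regression coefficients, and \citet{lin2014} project onto monotone functions. More general maps give the post-processed posteriors of \citet{lee2023} and the immersion posteriors of \citet{wang2023}. The theory for a general closed set and a general norm is due to \citet{astfalck2026}, and \citet{bouafia2026a,bouafia2026b} adapt it to archaeological chronologies.

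In symbols, let $\Pi_n$ be the unconstrained posterior, $\Gau$ its normal approximation, and $\Proj$ its projection onto the constraint set $\Con$. The main asymptotic result of \citet{astfalck2026}, their Theorem~6, says that if $\mathbb{E}\tv{\Pi_n - \Gau} \to 0$ and the true parameter is interior to $\Con$, then $\mathbb{E}\tv{\Proj - \Gau} \to 0$. Their proof, the only earlier one we know, has four stages.
\begin{enumerate}
  \item The mass of $\Gau$ outside the interior of $\Con$ is shown to vanish. This splits the sample space according to whether the estimator lies in a ball about the truth, and then fits a second ball about the estimator (their Lemma~2).
  \item That estimate is transferred from $\Gau$ to $\Pi_n$ (their Lemma~3).
  \item The distance from $\Proj$ to $\Pi_n$ is bounded, using the geometric fact that the two measures agree on the interior of $\Con$.
  \item A triangle inequality and a second use of the hypothesis finish the argument.
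\end{enumerate}

Our proof rests on the observation that a lower bound on $\Proj$ is enough. A probability measure that gives every set nearly its Gaussian mass has almost none to spare, so there is no need to know where the projection sends inadmissible draws. We can then compare $\Proj$ with $\Gau$ directly, in a single line that replaces stages 2--4. Neither the concentration of $\Pi_n$ nor the distance from $\Proj$ to $\Pi_n$ is ever estimated, and the nearest-point geometry drops out. Stage~1 also shrinks to a line once we average over the data and the Gaussian draw together. The tools are classical. Bounding total variation through mass that two measures share is the idea behind the coupling inequality \citep{lindvall1992}, and a related estimate for conditioned posteriors appears in the proof of Theorem~10.1 of \citet{vdv1998}. Our contribution is the shorter route, together with the generality that comes with it.

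Section~\ref{sec:projected} sets out the definitions, works through an example and recalls the Wasserstein characterization of $\Proj$. Section~\ref{sec:asymptotics} states the BvM theorem and its converse. Section~\ref{sec:relax} describes other procedures covered by the same proof, and Section~\ref{sec:discussion} concludes. Proofs are collected in Appendix~\ref{app:proofs}. That of the main result, Theorem~\ref{the:bvm}, depends on no other result of this paper or of \citet{astfalck2026}.

\section{The Projected Posterior} \label{sec:projected}

Informally, the projected posterior is the law of the admissible point nearest to a posterior draw. We make this precise in the setting of \citet{astfalck2026}, whose first three assumptions are the following.

\subsection{Definition}

\begin{assumption} \label{ass:banach}
  The parameter takes values in a separable Banach space $\Theta$ with norm $\norm{\cdot}$.
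\end{assumption}
\begin{assumption} \label{ass:closed}
  The admissible values form a closed set $\Con$ with $\emptyset \neq \Con \subseteq \Theta$.
\end{assumption}
\begin{assumption} \label{ass:map}
  Every $\theta \in \Theta$ has exactly one nearest point $\Tmap(\theta)$ in $\Con$.
\end{assumption}

Write $\Pi_n$ for the unconstrained posterior given data $x_{(n)} = (x_1, \dots, x_n)$. The \textit{projected posterior} is defined on Borel sets $B$ by
\begin{equation*}
  \Proj(B) = \Pi_n\bigl(\Tmap^{-1}(B)\bigr).
\end{equation*}
The definition presupposes that $\Tmap$ is Borel. This is automatic, since $\Tmap$ has a closed graph and a map between Polish spaces with a Borel graph is Borel \citep[Theorem~14.12]{kechris1995}. An admissible point is its own nearest point, so $\Tmap(\theta) = \theta$ for $\theta \in \Con$.

The total variation distance between probability measures is
\begin{equation} \label{eqn:tv}
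  \tv{\mu - \nu} = \sup_B |\nu(B) - \mu(B)| = \sup_B \{\nu(B) - \mu(B)\}.
\end{equation}
The two suprema agree because replacing $B$ by its complement reverses the sign.

\subsection{A Gaussian example} \label{sec:example}

Let $x_1, \dots, x_n$ be independent $\mathcal{N}(\theta_0, 1)$ observations, take a flat prior on the mean, and let $\Con = [0, \infty)$. The posterior is exactly $\Gau = \mathcal{N}(\bar{x}, 1/n)$. Projection removes mass only from the negative half-line, so $\tv{\Proj - \Gau} = \Gau((-\infty, 0))$. If $Z$ is standard normal and independent of the data, with distribution function $\Phi$, then
\begin{equation*}
  \mathbb{E}\tv{\Proj - \Gau} = \mathbb{P}\bigl(\bar{x} + n^{-1/2} Z < 0\bigr) = \Phi\bigl(-\theta_0 \sqrt{n/2}\bigr).
\end{equation*}
This tends to zero when $\theta_0 > 0$, and the general proof follows the same two steps. When $\theta_0 = 0$ it equals $1/2$ for every $n$, so the restriction to interior points in Theorem~\ref{the:bvm} cannot be dropped.

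\subsection{The Wasserstein characterization}

The other central result of \citet{astfalck2026}, their Theorem~2, identifies $\Proj$ as a best approximation to $\Pi_n$. It is the result on which \citet{bouafia2026a} build. We include it for completeness and do not use it later. Let $\mathcal{P}_2(\Con)$ consist of the probability measures on $\Con$ with a finite second moment, and let $\mathcal{W}_2^2(\mu, \nu)$ be the infimum of $\mathbb{E}\norm{X - Y}^2$ over pairs with $X \sim \mu$ and $Y \sim \nu$.

\begin{proposition} \label{prop:wasserstein}
  Under Assumptions~\ref{ass:banach}--\ref{ass:map}, if $\Pi_n$ has a finite second moment, then $\Proj$ is the unique minimizer of $\mathcal{W}_2(\Pi_n, \nu)$ over $\nu \in \mathcal{P}_2(\Con)$.
\end{proposition}

The short proof in Appendix~\ref{app:proofs} is the standard one, and we claim no novelty for it. See \citet{canas2012} for minimality, and \citet[Lemma~2.9]{maltugueva2020} for uniqueness in the case of prox-regular subsets of $\mathbb{R}^d$.

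\section{Asymptotic Results} \label{sec:asymptotics}

From here on $\Theta \subseteq \mathbb{R}^d$. We regard all measures as measures on $\mathbb{R}^d$, and take complements $A^c$ and interiors $A^\circ$ there. Probabilities and expectations are computed with the data drawn under the true parameter $\theta_0$.

\subsection{Bernstein--von Mises theorem}

Let $\hat{\theta}_n$ be the maximum likelihood estimator and $\mathcal{I}(\theta_0)$ the Fisher information, and put
\begin{equation*}
  \Gau = \mathcal{N}\Bigl(\hat{\theta}_n, \frac{1}{n}\mathcal{I}^{-1}(\theta_0)\Bigr).
\end{equation*}
The hypothesis on the unconstrained model is Assumption~6 of \citet{astfalck2026}.

\begin{assumption} \label{ass:bvm}
  As $n \to \infty$, $\mathbb{E}\tv{\Pi_n - \Gau} \to 0$ and $\sqrt{n}(\hat{\theta}_n - \theta_0) \Rightarrow \mathcal{N}(0, \mathcal{I}^{-1}(\theta_0))$.
\end{assumption}

\begin{theorem} \label{the:bvm}
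  Under Assumptions~\ref{ass:banach}--\ref{ass:map}, for every $n$ and every data set,
  \begin{equation} \label{eqn:bound}
    \tv{\Proj - \Gau} \leq \tv{\Pi_n - \Gau} + \Gau(\Con^c).
  \end{equation}
  If also Assumption~\ref{ass:bvm} holds and $\theta_0 \in \Con^\circ$, then
  \begin{equation} \label{eqn:bvm}
    \mathbb{E}\tv{\Proj - \Gau} \to 0 \quad \text{as } n \to \infty.
  \end{equation}
\end{theorem}

See Appendix~\ref{app:proofs} for the proof. Statement~\eqref{eqn:bvm} is Theorem~6 of \citet{astfalck2026}, with the same hypotheses and the same conclusion. Following the constants through their four stages gives the bound $2\tv{\Pi_n - \Gau} + \Gau((\Con^\circ)^c)$, which \eqref{eqn:bound} improves. Equality holds in \eqref{eqn:bound} whenever $\Pi_n = \Gau$, as one sees by taking $B = \Con^c$ in \eqref{eqn:tv}.

\subsection{A converse}

The same inequality can be run with $\Pi_n$ and $\Proj$ exchanged. It shows that, at an interior point, projection cannot produce a BvM theorem where there was none before.

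\begin{corollary} \label{cor:converse}
  Let Assumptions~\ref{ass:banach}--\ref{ass:map} hold, and let $\hat{\theta}_n \to \theta_0 \in \Con^\circ$ in probability. Then $\mathbb{E}\tv{\Proj - \Gau} \to 0$ if and only if $\mathbb{E}\tv{\Pi_n - \Gau} \to 0$.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}.

\section{Relaxations and Extensions} \label{sec:relax}

The proof of Theorem~\ref{the:bvm} uses only that projection takes no mass away from a neighborhood of $\theta_0$. It therefore also proves the following statement, in which no norm or projection appears.

\begin{corollary} \label{cor:general}
  Let Assumption~\ref{ass:bvm} hold, and let $A$ be a Borel set with $\theta_0 \in A^\circ$. Let $Q_n$ be probability measures, depending measurably on the data, such that
  \begin{equation} \label{eqn:domination}
    Q_n(B) \geq \Pi_n(B \cap A) \quad \text{for all Borel sets } B.
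  \end{equation}
  Then $\tv{Q_n - \Gau} \leq \tv{\Pi_n - \Gau} + \Gau(A^c)$, and $\mathbb{E}\tv{Q_n - \Gau} \to 0$.
\end{corollary}

\subsection{Randomized and data-dependent projections}

Let $\Con$ be any Borel set with $\theta_0$ in its interior. Suppose each draw is passed through a Markov kernel $K_n$, which may depend measurably on the data, such that $K_n(\theta, \cdot)$ is the point mass at $\theta$ whenever $\theta \in \Con$. The output has law $Q_n(B) = \int K_n(\theta, B) \, \mathrm{d}\Pi_n(\theta)$, and restricting the integral to $\Con$ gives \eqref{eqn:domination} with $A = \Con$.

This covers three variants that \citet[Sections~2.4 and~5]{astfalck2026} propose and that fall outside the hypotheses of their Theorem~6. The first is projection in the Mahalanobis norm of the posterior covariance, a norm that changes with the data. The second is random selection among several nearest points. The third, for an open constraint set, is projection onto the closure followed by an inward perturbation of the boundary mass. The regularized Huber map of \citet[Proposition~3.6]{bouafia2026b} also fixes admissible points, so the same reasoning applies to it.

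\subsection{Truncated posteriors}

The truncated posterior $Q_n(B) = \Pi_n(B \cap \Con)/\Pi_n(\Con)$ satisfies \eqref{eqn:domination} with $A = \Con$, because the denominator is at most one. If the denominator is zero, any choice of $Q_n$ satisfies \eqref{eqn:domination}. The BvM theorem for truncation at an interior point is familiar, and \citet{astfalck2026} give a separate informal argument for it. Corollary~\ref{cor:general} treats truncation and projection together.

\section{Discussion} \label{sec:discussion}

At an interior point, the normal limit of a projected posterior owes nothing to the way the projection is chosen. Every procedure that keeps the admissible draws has the same limit, with the same finite-sample bound. The choice begins to matter when $\Gau(\Con^c)$ does not vanish. This happens when $\Con$ is a lower-dimensional manifold, the setting of Theorem~7 of \citet{astfalck2026}. That theorem compares the images of $\Pi_n$ and $\Gau$ under a common map $g$, and its proof, the inequality $|\Pi_n(g^{-1}(B)) - \Gau(g^{-1}(B))| \leq \tv{\Pi_n - \Gau}$, needs no simplification. It can also happen when $\theta_0$ lies on the boundary, as in Section~\ref{sec:example}. The limits there are in general not Gaussian and call for other arguments; for ordinary posteriors on constrained spaces, see \citet{bochkina2014} and \citet{brunel2026}.

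\appendix

\section{Proofs} \label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:wasserstein}]
  Fix the data and a point $c \in \Con$. Since $\norm{\Tmap(\theta) - \theta} \leq \norm{c - \theta}$, we have $\Proj \in \mathcal{P}_2(\Con)$. Let $\nu \in \mathcal{P}_2(\Con)$. On a Polish space the infimum defining $\mathcal{W}_2$ is attained \citep[Theorem~4.1]{villani2009}, so we may take an optimal pair $X \sim \Pi_n$, $Y \sim \nu$. As $Y \in \Con$, we have $\norm{X - Y} \geq \norm{X - \Tmap(X)}$, and hence
  \begin{equation*}
    \infty > \mathcal{W}_2^2(\Pi_n, \nu) = \mathbb{E}\norm{X - Y}^2 \geq \mathbb{E}\norm{X - \Tmap(X)}^2 \geq \mathcal{W}_2^2(\Pi_n, \Proj).
  \end{equation*}
  If the two distances are equal, then $Y$ is almost surely a nearest point to $X$ in $\Con$. Assumption~\ref{ass:map} then gives $Y = \Tmap(X)$ almost surely, so $\nu = \Proj$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{the:bvm}}]
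  Let $B$ be a Borel set. Since $\Tmap$ fixes each point of $\Con$, we have $\Tmap^{-1}(B) \supseteq B \cap \Con$, and so
  \begin{equation} \label{eqn:chain}
    \Gau(B) - \Proj(B) \leq \Gau(\Con^c) + \Gau(B \cap \Con) - \Pi_n(B \cap \Con) \leq \Gau(\Con^c) + \tv{\Pi_n - \Gau}.
  \end{equation}
  By \eqref{eqn:tv}, taking the supremum over $B$ gives \eqref{eqn:bound}.

  Let $Z \sim \mathcal{N}(0, \mathcal{I}^{-1}(\theta_0))$ be independent of the data. The variable $\hat{\theta}_n + n^{-1/2} Z$ has conditional law $\Gau$ given the data, and it tends to $\theta_0$ in probability because $\hat{\theta}_n$ does by Assumption~\ref{ass:bvm}. Since $\Con$ is a neighborhood of $\theta_0$,
  \begin{equation} \label{eqn:tail}
    \mathbb{E}\,\Gau(\Con^c) = \mathbb{P}\bigl(\hat{\theta}_n + n^{-1/2} Z \notin \Con\bigr) \to 0.
  \end{equation}
  Taking expectations in \eqref{eqn:bound} and using $\mathbb{E}\tv{\Pi_n - \Gau} \to 0$ gives \eqref{eqn:bvm}.
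\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
  The argument for \eqref{eqn:tail} needs only that $\hat{\theta}_n \to \theta_0$ in probability, and it applies to any Borel neighborhood of $\theta_0$. The ``if'' direction therefore follows from \eqref{eqn:bound}.

  For the other direction, note that $\theta \notin \Con$ implies $\Tmap(\theta) \notin \Con^\circ$, since otherwise a small step from $\Tmap(\theta)$ toward $\theta$ would give a nearer point of $\Con$. Hence $\Proj(B \cap \Con^\circ) = \Pi_n(B \cap \Con^\circ) \leq \Pi_n(B)$ for every Borel set $B$. Thus \eqref{eqn:chain} holds with $\Pi_n$ and $\Proj$ exchanged and $\Con^\circ$ in place of $\Con$, which gives
  \begin{equation*}
    \tv{\Pi_n - \Gau} \leq \tv{\Proj - \Gau} + \Gau\bigl((\Con^\circ)^c\bigr).
  \end{equation*}
  The expectation of the last term tends to zero by \eqref{eqn:tail} applied to $\Con^\circ$.
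\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
  Replace $\Proj$ by $Q_n$ and $\Con$ by $A$ in \eqref{eqn:chain} and \eqref{eqn:tail}. The first inequality in \eqref{eqn:chain} now follows from \eqref{eqn:domination}, and every other step is unchanged.
\end{proof}

\end{document}
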